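# How Far Greedy Search Can Go for the Discrete Basis Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The ASSO algorithm for the Discrete Basis Problem builds a Boolean decomposition one basis vector at a time, choosing from a list of candidates. We determine how much can be achieved by improving that list. The gain of a decomposition is the number of 1s it covers minus the number of 0s it covers. Suppose that $k$ basis vectors achieve a gain of at least $\gamma$ times the number of 1s, and let $\Lambda=\min\{k,\sqrt{k\ln(2/\gamma)}\}$. We prove that a single basis vector always achieves an $e^{-O(\Lambda)}$ fraction of the optimal gain. For large $k$ and every $\gamma\le 1/2$, we construct matrices on which this is tight up to the constant in the exponent. On these matrices, $k$ steps of ASSO with equal weights obtain only an $e^{-\Omega(\Lambda)}$ fraction, even if every binary vector is a candidate and the usage matrix is then optimized exactly. We also treat data whose optimal relative error is at most a fixed $\varepsilon>0$. With bounded weights, the same algorithms can then need $\exp(k^{\Omega(1/\log(1/\varepsilon))})$ basis vectors to cover a constant fraction of the 1s.

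**Index Terms**—Boolean matrix factorization, greedy algorithms, lower bounds, tiling, set disjointness.

## 1 Introduction

A Boolean decomposition approximates a binary matrix $\mathbf C$ by a union of $k$ rectangles of 1s, called tiles. Each tile consists of a basis vector and the rows that use it. Miettinen et al. [1] formulated the search for the best such union as the Discrete Basis Problem (DBP). Their algorithm, ASSO, derives candidate basis vectors from association confidences and repeatedly adds the candidate that helps most.

They observed that the confidences can miss the right basis vectors, especially when those vectors overlap, and they proposed several refinements. Is the difficulty caused by the candidates, or by the greedy selection itself? To separate the two, we allow arbitrary additional candidates, up to the set of all binary vectors.

For the singular value decomposition (SVD), greedy selection is optimal, and the first component removes at least $1/k$ of the squared error removed by the first $k$. Boolean decompositions behave differently, because a wrongly covered 0 is paid for only once, however many tiles cover it.

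For an example, suppose that there are $k$ topics. Take one row and one column for each set of about $\sqrt{3k/4}$ topics, and put a 1 where the two sets share exactly one topic. One tile per topic covers all the 1s and removes more than half of the error of the empty decomposition. Yet each of these tiles contains more 0s than 1s. We will show that the same is true of every tile that is not exponentially small in $\sqrt k$.

Suppose in general that $k$ basis vectors can remove at least a $\gamma$ fraction of the error of the empty decomposition, and put

$$\Lambda(k,\gamma)=\min\Big\{k,\sqrt{k\ln(2/\gamma)}\Big\}.$$

We show that one basis vector always achieves an $e^{-O(\Lambda)}$ fraction of the optimal error reduction (Theorem 1). For $\gamma\le1/2$ and large $k$, we give matching instances for ASSO with equal weights and any enlarged candidate list (Theorem 2). With all candidates available, the worst-case approximation ratio for error reduction is therefore $e^{-\Theta(\sqrt k)}$ for constant $\gamma\le 1/2$, and $2^{-\Theta(k)}$ when $\gamma$ is unrestricted.

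We also show that an arbitrarily small constant amount of adversarial noise can destroy all large dense tiles (Theorem 3). In that regime the loss is exponential in a power of $k$, but we do not determine the best power. None of the results needs a complexity assumption.

Sections 2 and 3 give definitions and earlier work. Section 4 proves the guarantee. Section 5 proves an inequality about tiles and set intersections, which Section 6 uses to build the hard instances. Section 7 concludes.

## 2 Problem Definitions

All data matrices are binary and nonzero, and $|\mathbf C|$ is the number of 1s in $\mathbf C$. A *tile* is a set $X\times Y$ of entries, where $X$ is a set of rows and $Y$ a set of columns. It may be empty, and it may contain 0s. For a set $U$ of entries, $|U|$ is its size, and

$$\mathrm{gain}(U)=\mathrm{ones}(U)-\mathrm{zeros}(U).$$

Let $\mathbf S$ be a usage matrix and $\mathbf B$ a matrix of $k$ basis vectors. The support $U$ of the Boolean product $\mathbf S\circ\mathbf B$ is a union of $k$ tiles, and the reconstruction error is $|\mathbf C|-\mathrm{gain}(U)$. Thus DBP has the same optimal solutions as the following problem.

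**Problem 1 (Maximum Gain).** *Given $\mathbf C$ and $k$, find a union of at most $k$ tiles with the largest gain. We denote this gain by $g_k(\mathbf C)$.*

ASSO uses the objective

$$\mathrm{cover}(U)=w\cdot\mathrm{ones}(U)-\mathrm{zeros}(U),$$

where $w=w^+/w^->0$ is the ratio of its two weights. For $w=1$ this is the gain. Given a threshold $\tau\in(0,1]$, the *association candidate* of a nonzero column consists of all columns that have a 1 in at least a $\tau$ fraction of the rows where that column has a 1.

An *extension of ASSO* is any algorithm of the following form. It starts with no tiles. In each step it adds a tile that maximizes the resulting cover, among all tiles whose column set is in a candidate family. The family may change between steps, but it must contain the association candidates for some $\tau$. Ties are broken arbitrarily. The *ideal greedy algorithm* is the extension in which every set of columns is a candidate.

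A *blow-up* of a matrix repeats every row and every column the same number of times. Constants $c,c_1,c_2,\dots$ are positive, and absolute unless stated otherwise. The value of $c$ may change from line to line.

## 3 Related Work

Miettinen et al. [1] proved that the error of DBP cannot be approximated within any factor unless P = NP. This concerns instances with zero optimal error and does not limit the approximation of the gain. They also introduced ASSO+trans, which works on the transposed matrix, and ASSO+opt and ASSO+iter, which recompute the usage matrix. Our lower bounds cover these three variants. Later work is surveyed in [2].

When tiles may not cover 0s, the objective is submodular, and ideal greedy selection achieves a constant fraction of the optimum [3]; see also [4]. Günlük, Hauser, and Kovács [5] used tiles that overlap on one 0 to show that charging each tile separately can overestimate the error by a factor of $k$. Shared 0s also drive our examples, but we must control every tile of the matrix.

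In communication complexity, unions of tiles correspond to Arthur–Merlin protocols, and single tiles to the corruption and discrepancy bounds. Separations between these were obtained by Klauck [6], and by Göös, Pitassi, and Watson [7] together with the lifting theorem of Göös et al. [8]; see Gavinsky [9] for an account. They concern partially defined matrices under freely chosen distributions on the entries. In our terms, they show that $g_k/g_1$ can be superpolynomial when $g_k$ may be a vanishing fraction of $|\mathbf C|$. In that unrestricted setting, a ratio of $2^{\Omega(k)}$ can also be derived from the exponentially large normalized trace norm of the disjointness matrix. Our contribution is the tight dependence on both $k$ and $\gamma$, including constant $\gamma\le 1/2$, and its consequences for greedy algorithms.

Our tools come from the study of set disjointness. Babai, Frankl, and Simon [10] showed that its complexity under product distributions is about $\sqrt k$. Bottesch, Gavinsky, and Klauck [11] obtained $O(\sqrt k\log(1/\eta))$ for error $\eta$. They also obtained $\Theta(\sqrt{k(I+1)})$ for constant error and mutual information $I$, which is the closest analogue of our tradeoff.

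Lemma 1 follows the universe-shrinking method of [10], [11] and the random separating sets of Håstad and Wigderson [12], with dependence $\sqrt{\log(1/\eta)}$ on the error. Lemma 2 adds a multiscale argument that makes the error relative to the union, however sparse it is. Lemma 3 extends Razborov's entropy argument [13] from two consecutive intersection sizes to three.

## 4 What One Tile Always Gains

### 4.1 Packings

A *packing* of a set $Z$ of entries is a function $P=\sum_i \alpha_i\mathbf 1_{T_i}$, with tiles $T_i$ and coefficients $\alpha_i\ge0$, such that $P\le\mathbf 1_Z$. Its *weight* is $\sum_i\alpha_i$. Its *deficit* is the sum of $\mathbf 1_Z-P$ over all entries.

Packings let us pass from $Z$ to a single tile. Let $\varphi\le1$ be a real function on the entries, and write $\varphi(Z)$ for its sum over $Z$. A packing of weight at most $F$ and deficit at most $\Delta$ gives

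$$\varphi(Z)\le F\max_{T}\varphi(T)+\Delta, \tag{1}$$

where the maximum is over all tiles.

**Lemma 1.** *Let $R,R_1,\dots,R_v$ be tiles, with $v\ge1$, and let $0<\eta\le1/2$. The set $Z=R\setminus(R_1\cup\dots\cup R_v)$ has a packing of weight at most $\exp(10\sqrt{v\ln(1/\eta)})$ and deficit at most $3\eta|R|$.*

**Proof.** Let $I_x$ be the set of indices $t$ such that $x$ is a row of $R_t$, and define $J_y$ likewise for columns. An entry $(x,y)\in R$ lies in $Z$ exactly when $I_x\cap J_y=\emptyset$. Put

$$u=1/\eta,\qquad \sigma=\sqrt{v\ln u},\qquad r=\lfloor v/\sigma\rfloor,\qquad q=\lceil u^4\rceil .$$

We partition $R$ by a binary tree. Each node has a tile $X\times Y$ and a set $V$ such that $I_x\cap J_y\subseteq V$ throughout the tile. The root has $R$ and $V=\{1,\dots,v\}$. Call a row $x$ *heavy* if $|I_x\cap V|\ge\sigma$, and likewise for columns.

Suppose that for some heavy $x\in X$, the set $Y_0=\{y\in Y:I_x\cap J_y=\emptyset\}$ has size at least $\eta|Y|$. Then the node can be split into a first child $(X\times Y_0,\,V\setminus I_x)$ and a second child $(X\times(Y\setminus Y_0),\,V)$. Heavy columns give splits symmetrically. Empty tiles are dropped.

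A node that cannot be split is a *regular leaf*. A node that can be split, but whose path from the root already contains $rq$ second children, is a *cut leaf*. All other nodes are split.

Every path contains at most $r$ first children and at most $rq$ second children. No path to a leaf is a prefix of another, so padding the paths to exactly these counts gives distinct words. Since $u\ge2$, the number of leaves is at most

$$\binom{r+rq}{r}\le(e(1+q))^r\le u^{6r}\le e^{6\sigma}.$$

If $r=0$, the root is a regular leaf. Otherwise, each cut leaf has size at most $(1-\eta)^{rq}|R|$, so the cut leaves have total size at most $(u^6e^{-u^3})^r|R|\le\eta|R|$. We discard them. We also discard the heavy rows and columns of each regular leaf. As no split is possible there, this loses at most $2\eta|R|$ entries of $Z$ in total.

In a regular leaf, for all integers $0\le a,b<\sigma$ and all $H\subseteq V$, take the tile

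$$\{x\in X:|I_x\cap V|=a,\ I_x\cap V\subseteq H\}\times\{y\in Y:|J_y\cap V|=b,\ J_y\cap H=\emptyset\}$$

with coefficient $2^{a+b-|V|}$. These tiles lie in $Z$. Each remaining entry of $Z$ in the leaf determines $a$ and $b$ and is covered for exactly $2^{|V|-a-b}$ sets $H$, so it receives total coefficient 1. The weight per leaf is at most $4^{\sigma+1}$. Finally, $e^{6\sigma}4^{\sigma+1}\le e^{10\sigma}$, because $\sigma\ge\sqrt{\ln2}$. □

Applying Lemma 1 separately to each of $k$ tiles would require $\eta$ of order $1/k$ and lose a factor $\sqrt{\log k}$ in the exponent. We avoid this by removing the overlaps in stages.

**Lemma 2.** *Let $U$ be a union of $k$ tiles and let $0<\eta\le1/2$. Then $U$ has a packing of weight $\exp(O(\sqrt{k\ln(1/\eta)}))$ and deficit at most $\eta|U|$.*

**Proof.** Order the tiles as $R_1,\dots,R_k$, always taking next a tile with the most entries not yet covered. The numbers of new entries are nonincreasing and sum to $|U|$. Hence

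$$|R_t\setminus(R_1\cup\dots\cup R_{p-1})|\le |U|/p\qquad\text{for } p\le t. \tag{2}$$

Let $\ell=\lfloor\log_2k\rfloor$ and $\eta_i=(\eta/12)4^{i-\ell}$. Fix $t$, and define

$$Z_i=R_t\setminus\bigcup_{p<\min\{t,2^i\}}R_p .$$

Start with the packing of $Z_0=R_t$ by itself. For $i=0,\dots,\lfloor\log_2t\rfloor$, apply Lemma 1 with parameter $\eta_i$ to every tile of the current packing, removing the tiles $R_p$ with $2^i\le p<\min\{t,2^{i+1}\}$. By adding empty tiles, we may take $v=2^i$.

Multiplying the coefficients gives a packing of $Z_{i+1}$. The weight grows by a factor of at most $\exp(10\sqrt{2^i\ln(1/\eta_i)})$. By (2), the deficit grows by at most $3\eta_i|Z_i|\le3\eta_i|U|/2^i$.

At the end we have a packing of $R_t\setminus\bigcup_{p<t}R_p$. These sets partition $U$, so we add the packings over $t$. Since $k<2^{\ell+1}$, the total deficit is at most

$$k\sum_{i=0}^{\ell}\frac{3\eta_i|U|}{2^i}\le\frac{\eta|U|}{2}\sum_{i=0}^{\ell}2^{i-\ell}\le\eta|U|.$$

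The logarithm of the total weight is at most

$$\ln k+10\sum_{i=0}^{\ell}\sqrt{2^i\big(\ln(12/\eta)+(\ell-i)\ln4\big)}=O\big(\sqrt{k\ln(1/\eta)}\big).\qquad\square$$

### 4.2 The Guarantee

**Theorem 1.** *There is a constant $c_1$ such that, for all $k\ge1$ and $0<\gamma\le1$, if $g_k(\mathbf C)\ge\gamma|\mathbf C|$, then*

$$g_1(\mathbf C)\ge e^{-c_1\Lambda(k,\gamma)}g_k(\mathbf C).$$

**Proof.** Let $U$ be an optimal union. Grouping the rows by the tiles that they use partitions $U$ into fewer than $2^k$ tiles, so $g_1\ge2^{-k}g_k$.

Since the gain of $U$ is positive, $|U|\le2|\mathbf C|$. Lemma 2 with $\eta=\gamma/4$ gives a packing of deficit at most $g_k/2$ and weight $F=\exp(O(\sqrt{k\ln(2/\gamma)}))$. Apply (1) with $\varphi=1$ on the 1s and $\varphi=-1$ on the 0s. This gives $g_1\ge g_k/(2F)$. □

With $w=1$, the ideal greedy algorithm gains $g_1$ in its first step, and its gain never decreases. It therefore inherits this guarantee. With a smaller weight and more steps, it also reconstructs data with little noise.

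**Corollary 1.** *Fix $0<\varepsilon\le1/2$. If $g_k(\mathbf C)\ge(1-\varepsilon)|\mathbf C|$, then the ideal greedy algorithm with $w=\sqrt\varepsilon$ has error at most $4\sqrt\varepsilon\,|\mathbf C|$ after $\exp(O_\varepsilon(\sqrt k))$ steps.*

**Proof.** By Lemma 2, an optimal union $U$ has a packing of deficit at most $w|\mathbf C|$ and weight $F=\exp(O_\varepsilon(\sqrt k))$. Before a given step, let $\varphi$ be $1$ on uncovered 1s, $-1/w$ on uncovered 0s, and $0$ on covered entries. The algorithm chooses a tile maximizing $\varphi$.

If at least $3w|\mathbf C|$ 1s are uncovered, then $\varphi(U)\ge3w|\mathbf C|-\varepsilon|\mathbf C|/w=2w|\mathbf C|$. By (1), the step covers at least $w|\mathbf C|/F$ new 1s. This can happen at most $F/w$ times. The cover stays nonnegative, so at most $w|\mathbf C|$ 0s are ever covered. □

## 5 Tiles and Set Intersections

In this section, rows and columns are the $d$-element subsets of $\{1,\dots,D\}$. Let $\mu$ be the uniform distribution on the entries $(x,y)$, let $E_i$ be the set of entries with $|x\cap y|=i$, and let $\pi_i=\mu(E_i)$. For a tile $T=X\times Y$, put

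$$r_i=\mu(T\cap E_i)/\pi_i .$$

We show that the sequence $r_i$ is almost convex. In contrast, the union of the $D$ tiles $\{x:t\in x\}\times\{y:t\in y\}$ has the sequence $0,1,1,\dots$. All our examples exploit this difference.

**Lemma 3.** *Fix an integer $i\ge0$ and $0<\eta<1$. There is $c=c(i,\eta)>0$ such that, for all sufficiently large $d$, all $D\ge4d$, and all tiles,*

$$r_i+r_{i+2}\ge(2-\eta)r_{i+1}-e^{-cd}.$$

**Proof.** Put $h=d-i-1$, $\xi=\eta/8$, and $\kappa=\xi^3/36$. Choose pairwise disjoint subsets $G,\{e_1\},\{e_2\},P,Q$ of $\{1,\dots,D\}$ uniformly at random, with $|G|=i$ and $|P|=|Q|=2h-1$.

For $t=1,2$, let $a_t$ be the fraction of $h$-subsets $z\subseteq P$ with $G\cup\{e_t\}\cup z\in X$. Let $a_{12}$ be the fraction of $(h-1)$-subsets $z\subseteq P$ with $G\cup\{e_1,e_2\}\cup z\in X$. Define $b_1,b_2,b_{12}$ in the same way from $Q$ and $Y$. By symmetry,

$$r_i=\mathbb E[a_1b_2],\qquad r_{i+1}=\mathbb E[a_1b_1]=\mathbb E[a_2b_2],\qquad r_{i+2}=\mathbb E[a_{12}b_{12}].$$

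Call $t$ *good* if $|a_{12}-a_t|\le\xi a_t$ and $|b_{12}-b_t|\le\xi b_t$. If $t$ is good, then $a_{12}b_{12}\ge(1-\xi)^2a_tb_t$. If both indices are good, then also $b_2\ge b_{12}/(1+\xi)\ge(1-\xi)^2b_1$. In every case,

$$a_1b_2+a_{12}b_{12}\ge(1-\xi)^2\sum_{t=1}^2a_tb_t\,\mathbf 1(t\text{ is good}). \tag{3}$$

We next bound what is lost when an index is not good. Condition on $G$, $e_1$, $Q$, and $P'=P\cup\{e_2\}$. This fixes $b_1$ and leaves $e_2$ uniform in $P'$. Let $\mathcal F$ be the family of $h$-subsets $z\subseteq P'$ with $G\cup\{e_1\}\cup z\in X$, and let $\bar a=|\mathcal F|/\binom{2h}{h}$. The conditional mean of $a_1$ is $\bar a$.

Suppose that $\bar a\ge e^{-\kappa h}$. Let $p_f$ be the fraction of members of $\mathcal F$ that contain $f\in P'$. Then $a_{12}=2\bar a\,p_{e_2}$ and $a_1=2\bar a(1-p_{e_2})$. Subadditivity of entropy gives

$$\ln|\mathcal F|\le\sum_{f\in P'}\big(\ln2-2(p_f-1/2)^2\big).$$

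Since $\binom{2h}{h}\ge4^h/(2h+1)$, the mean of $(p_f-1/2)^2$ is at most $\kappa/2$ for large $h$. By Markov's inequality, $|p_{e_2}-1/2|\le\xi/6$ except with probability at most $\xi/2$. This inequality implies $|a_{12}-a_1|\le\xi a_1$. As $a_1\le2\bar a$, the conditional mean of $a_1\mathbf 1(|a_{12}-a_1|>\xi a_1)$ is at most $\xi\bar a$.

If $\bar a<e^{-\kappa h}$, that conditional mean is at most $e^{-\kappa h}$. Multiplying by $b_1\le1$ and averaging over both cases, we obtain

$$\mathbb E\big[a_1b_1\mathbf 1(|a_{12}-a_1|>\xi a_1)\big]\le\xi r_{i+1}+e^{-\kappa h}.$$

The same bound holds with rows and columns exchanged, and with index 2 in place of index 1. Taking expectations in (3) gives

$$r_i+r_{i+2}\ge2(1-\xi)^2\big((1-2\xi)r_{i+1}-2e^{-\kappa h}\big)\ge(2-\eta)r_{i+1}-4e^{-\kappa h}.\qquad\square$$

Now take $d=\lfloor\sqrt{3D/4}\rfloor$. As $D\to\infty$, the intersection size tends to a Poisson distribution with mean $\lambda=3/4$. In particular, for large $D$,

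$$1-\pi_0>\frac12\qquad\text{and}\qquad\frac{\pi_1}{1-\pi_0}>0.67, \tag{4}$$

since the limits are $0.527\ldots$ and $\lambda/(e^\lambda-1)=0.671\ldots$. Thus $E_1$ fills more than two thirds of the union of the $D$ tiles above. The next lemma shows that it fills less than half of every large tile.

**Lemma 4.** *For $d=\lfloor\sqrt{3D/4}\rfloor$ and sufficiently large $D$, every tile satisfies*

$$\mu(T\cap E_1)\le0.48\,\mu(T)+e^{-c\sqrt D}.$$

**Proof.** For $i\le3$ we have $\pi_i\ge1/40$, and hence $r_i\le40\mu(T)$. Lemma 3 with $\eta=10^{-5}$ gives $r_{i+2}-2r_{i+1}+r_i\ge-\Delta$ for $i=0,1,2$, where $\Delta=0.0004\,\mu(T)+e^{-cd}$. Summing these inequalities twice,

$$r_i\ge ir_1+(1-i)r_0-6\Delta\qquad(0\le i\le4).$$

Therefore

$$\mu(T)\ge\sum_{i=0}^4\pi_ir_i\ge r_1\sum_{i=0}^4i\pi_i+r_0\sum_{i=0}^4(1-i)\pi_i-6\Delta .$$

The coefficient of $r_0$ is at least $\sum_{i\ge0}(1-i)\pi_i=1-d^2/D>0$. The coefficient of $r_1$, divided by $\pi_1$, tends to $1+\lambda+\lambda^2/2+\lambda^3/6>2.1$. Hence $2.1\,\pi_1r_1\le1.0024\,\mu(T)+6e^{-cd}$, and the claim follows. □

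## 6 Hard Instances

### 6.1 From One Step to Many

A bound on $g_1$ controls only the first greedy step, because 0s that are already covered cost nothing in later steps. We handle this by adding many small blocks of 1s, each slightly more attractive than anything in the original matrix.

**Lemma 5.** *Let $W\ge1$ be an integer, $0<\theta\le1$, and $\rho>0$. Suppose that every tile of $\mathbf C_0$ satisfies $\mathrm{ones}(T)-\mathrm{zeros}(T)/W\le\rho|\mathbf C_0|$. Then there is a matrix $\mathbf C$ with the following properties.*

1. *$g_k(\mathbf C)/|\mathbf C|\ge g_k(\mathbf C_0)/((1+\theta)|\mathbf C_0|)$ for every $k$.*
2. *$g_1(\mathbf C)\le8W^3\rho|\mathbf C|$.*
3. *For every $w\le W$ and $K\ge1$, the columns in the first $K$ basis vectors chosen by any extension of ASSO contain at most $(8W^3\rho/\theta)K|\mathbf C|$ 1s. The same holds for $\mathbf C^T$.*

**Proof.** Put $N=\lfloor\theta/(8W^3\rho)\rfloor$ and $Q=2W^7$. Let $\mathbf C_1$ be a blow-up of $\mathbf C_0$ so large that $z_0=2W^3\rho|\mathbf C_1|\ge Q^N$. The hypothesis also holds for $\mathbf C_1$. Indeed, its left side is bilinear in the fractions of copies selected, so it is maximized when those fractions are 0 or 1.

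Choose an integer $h$ such that $z=h^2Q^N$ lies in $[z_0,4z_0]$. Let $\mathbf C$ be block diagonal, with block 0 equal to $\mathbf C_1$. For $1\le i\le N$, block $i$ is an $hQ^i\times hQ^{N-i}$ matrix of 1s, which we call a *decoy*. The decoys contain $Nz\le\theta|\mathbf C_1|$ 1s, which proves property 1.

Suppose that the covered entries consist of some complete decoys, possibly none. Define the *value* of a tile as its number of uncovered 1s minus $1/W$ times its number of 0s. We claim that every tile $T$ has value at most $z$, with equality only if $T$ is an uncovered decoy.

Let $T$ have $a_i$ rows and $b_i$ columns in block $i$. Let $f_i$ be the larger of 0 and the value of its part in that block. Then $f_i\le a_ib_i$, $f_i\le z$, and $f_0\le z/(2W^3)$. Between blocks $i$ and $j$, the tile contains

$$m_{ij}=a_ib_j+a_jb_i\ge2\sqrt{f_if_j}$$

0s. Its value is at most $\sum_if_i-W^{-1}\sum_{i<j}m_{ij}$. Let $f_p$ be the largest $f_i$.

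First suppose that $f_p<z/W$, and put $S=\sum_i\sqrt{f_i}$. The value is at most

$$\frac{(W+1)\sum_if_i-S^2}{W}\le\frac{(W+1)S\sqrt{f_p}-S^2}{W}\le\frac{(W+1)^2f_p}{4W}<z .$$

Now suppose that $f_p\ge z/W$. Then block $p$ is a decoy. We check that $m_{ip}>Wf_i$ for every other block $i$ in which $T$ has a row or a column.

- If $f_i=0$, this holds because $a_p,b_p>0$.
- If $0<f_i\le z/W^3$, then $m_{ip}\ge2\sqrt{f_if_p}\ge2Wf_i$.
- If $f_i>z/W^3$, both blocks are decoys, and $T$ contains at least a $W^{-3}$ fraction of the rows and of the columns of each. Their different shapes give $m_{ip}\ge Qz/W^6=2Wz$.

Thus the value is at most $f_p\le z$, and equality forces $T$ to be exactly an uncovered decoy. This proves the claim. The gain of a tile is at most its initial value, so property 2 follows.

For $w\le W$, a tile increases the cover by at most $w$ times its value, and an uncovered decoy increases it by exactly $wz$. The column set of a decoy is an association candidate for every $\tau$. By induction, the first $N$ steps therefore choose decoys.

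For $K\le N$, the chosen columns contain $Kz\le8W^3\rho K|\mathbf C|$ 1s. For $K>N$, the bound in property 3 exceeds $|\mathbf C|$. The argument is unchanged by transposition. □

Property 3 limits the 1s that the chosen basis vectors can cover under *any* usage matrix. This is why recomputing the usage matrix does not help.

### 6.2 The Matching Bound

**Theorem 2.** *There is a constant $c_2$ such that the following holds for all sufficiently large $k$ and all $0<\gamma\le1/2$, with $\Lambda=\Lambda(k,\gamma)$. There is a matrix $\mathbf C$ with*

$$g_k(\mathbf C)\ge\gamma|\mathbf C|\qquad\text{and}\qquad g_1(\mathbf C)\le e^{-c_2\Lambda}g_k(\mathbf C).$$

*For every $K\ge 1$, any extension of ASSO with $w=1$, run for $K$ steps on $\mathbf C$ or $\mathbf C^T$, gains at most $Ke^{-c_2\Lambda}g_k(\mathbf C)$. This remains true if the usage matrix is then replaced by an optimal one.*

**Proof.** It suffices to find $\mathbf C_0$ with

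$$g_k(\mathbf C_0)\ge1.01\,\gamma|\mathbf C_0|\qquad\text{and}\qquad g_1(\mathbf C_0)\le e^{-c\Lambda}g_k(\mathbf C_0). \tag{5}$$

The theorem then follows from Lemma 5 with $W=1$, $\theta=0.01$, and $\rho=g_1(\mathbf C_0)/|\mathbf C_0|$. Constant factors are absorbed because $\Lambda\ge\sqrt k$.

We use the notation of Section 5 with $D=k$. The set $U$ of intersecting pairs is a union of $k$ tiles.

*Case 1: $2^{-12}<\gamma\le1/2$.* Here $\Lambda=\Theta(\sqrt k)$. Let $d=\lfloor\sqrt{3k/4}\rfloor$, and let $\mathbf C_0$ be the indicator matrix of $E_1$. By (4),

$$\frac{\mathrm{gain}(U)}{|\mathbf C_0|}=2-\frac{1-\pi_0}{\pi_1}>0.505 .$$

By Lemma 4, the gain of any tile, divided by the number of entries of the matrix, is

$$2\mu(T\cap E_1)-\mu(T)\le2e^{-c\sqrt k}.$$

Since $\pi_1>1/3$, this proves (5).

*Case 2: $\gamma\le2^{-12}$.* Let

$$d=\Big\lfloor\min\Big\{k/4,\ \tfrac12\sqrt{k\ln(1/\gamma)}\Big\}\Big\rfloor .$$

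For large $k$ we have $d\ge\sqrt k$ and $d=\Theta(\Lambda)$. Also,

$$\pi_0\ge\Big(1-\frac{4d}{3k}\Big)^d\ge e^{-2d^2/k}\ge\sqrt\gamma,$$

$$\frac{\pi_1}{\pi_0}=\frac{d^2}{k-2d+1}\ge1,\qquad \frac{\pi_2}{\pi_1}=\frac{(d-1)^2}{2(k-2d+2)}\ge\frac18 .$$

Thus $\beta=\sqrt\gamma/8$ is at most each of $\pi_0,\pi_1,\pi_2$. The function

$$\psi=\beta\left(\frac{\mathbf 1_{E_1}}{\pi_1}-\frac23\,\frac{\mathbf 1_{E_0}}{\pi_0}-\frac23\,\frac{\mathbf 1_{E_2}}{\pi_2}\right)$$

therefore takes values in $[-1,1]$, and $\mathbb E_\mu[\psi\mathbf 1_U]=\beta/3$. For every tile, Lemma 3 with $i=0$ and $\eta=1/2$ gives

$$\mathbb E_\mu[\psi\mathbf 1_T]=\beta\big(r_1-\tfrac23(r_0+r_2)\big)\le\beta e^{-cd}.$$

Blow up $\psi$ to size $n\times n$. By bilinearity, the bound on tiles is preserved. Form $\mathbf C_0$ by setting each entry to 1 independently with probability $(1+\psi)/2$. The expected gain of a set of entries is then the sum of $\psi$ over it.

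By Hoeffding's inequality, the gain of a fixed set deviates from its mean by more than $tn^2$ with probability at most $2e^{-t^2n^2/2}$. There are at most $4^n$ tiles. Take $t=\beta\min\{1/12,e^{-cd}\}$. For large enough $n$, a union bound over the tiles and the blow-up of $U$ gives an outcome with

$$g_k(\mathbf C_0)\ge\beta n^2/4\qquad\text{and}\qquad g_1(\mathbf C_0)\le2\beta e^{-cd}n^2 .$$

Since $\beta/4=\sqrt\gamma/32\ge2\gamma$ and $|\mathbf C_0|\le n^2$, this proves (5). □

Take $K=k$ in Theorem 2 and compare with Theorem 1. For $\gamma\le1/2$, the worst-case ratio of the ideal greedy algorithm with $w=1$, over matrices with $g_k\ge\gamma|\mathbf C|$, is $e^{-\Theta(\Lambda)}$. The two theorems also limit what many tiles can gain when they are optimized jointly.

**Corollary 2.** *There is a constant $c_3$ such that the matrices in Theorem 2 can be chosen to satisfy*

$$g_L(\mathbf C)\le\exp\big(-c_3\min\{\Lambda,\Lambda^2/L\}\big)\,g_k(\mathbf C)\qquad\text{for all }1\le L\le c_3k .$$

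**Proof.** For $\gamma<2e^{-k}$, use the matrix for $\gamma=2e^{-k}$. We may thus assume that $\ln(2/\gamma)=\Lambda^2/k$. Write $g_L=e^{-u}g_k$, with $u\ge0$. Apply Theorem 1 with parameters $L$ and $e^{-u}\gamma$, and compare with Theorem 2. This gives

$$c_2\Lambda\le u+c_1\sqrt{L(u+\Lambda^2/k)} .$$

Hence either $u\ge c_2\Lambda/2$ or $u+\Lambda^2/k\ge a\Lambda^2/L$, where $a=(c_2/(2c_1))^2$. If $L\le ak/2$, the second alternative implies $u\ge a\Lambda^2/(2L)$. □

In particular, there are matrices on which the best $\lfloor c_3k\rfloor$ basis vectors gain only a $2^{-\Omega(k)}$ fraction of what $k$ basis vectors gain.

### 6.3 Arbitrarily Small Noise

We now amplify the example of Case 1 so that $k$ basis vectors describe almost all of the data.

**Theorem 3.** *There is a constant $c_4$ with the following property. Fix $0<\varepsilon\le1/2$ and an integer $W\ge1$. For all sufficiently large $k$, there are matrices $\mathbf C$ with $g_k(\mathbf C)\ge(1-\varepsilon)|\mathbf C|$ of each of the following two kinds.*

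1. *Every tile $T$ satisfies $\mathrm{ones}(T)\le\varepsilon|T|+\exp(-k^{c_4/\ln(1/\varepsilon)})\,|\mathbf C|$.*
2. *For every $w\le W$ and $K\ge1$, the first $K$ basis vectors of any extension of ASSO cover at most $K\exp(-k^{c_4/\ln(W/\varepsilon)})\,|\mathbf C|$ 1s, under any usage matrix. The same holds for $\mathbf C^T$.*

**Proof.** Put

$$\delta=\frac{\varepsilon}{4W},\qquad j=\lceil110\ln(1/\delta)\rceil,\qquad D=\lfloor k^{1/j}\rfloor,\qquad d=\lfloor\sqrt{3D/4}\rfloor .$$

Rows and columns are now $j$-tuples of $d$-subsets of $\{1,\dots,D\}$, and $\mu$ is again uniform on the entries. Let $U$ consist of the pairs $(x,y)$ that intersect in every coordinate. It is a union of $D^j\le k$ tiles, one for each choice of a common element in every coordinate.

Let $M(x,y)$ be the number of coordinates in which the intersection has exactly one element. Let $\mathbf C_0$ be the indicator matrix of $U\cap\{M\ge0.6j\}$.

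Conditioned on $U$, the variable $M$ is binomial with success probability above $0.67$, by (4). Hoeffding's inequality gives

$$\mu(M<0.6j\mid U)\le e^{-0.0098j}\le\delta .$$

Thus $U$ has error at most $\delta|U|\le2\delta|\mathbf C_0|$, and $g_k(\mathbf C_0)\ge(1-\varepsilon/2)|\mathbf C_0|$. By (4), the density of $\mathbf C_0$ is at least $2^{-j-1}$.

Fix a tile $T$. For a set $J$ of coordinates, let $A_J$ be the event that all intersections in $J$ have size one. If we fix the row and column sets in all coordinates except $i\in J$, then $T$ restricts to a tile in coordinate $i$, and $A_{J\setminus\{i\}}$ is determined. Lemma 4 therefore gives

$$\mu(T\cap A_J)\le0.48\,\mu(T\cap A_{J\setminus\{i\}})+e^{-c\sqrt D}.$$

By induction, $\mu(T\cap A_J)\le0.48^{|J|}\mu(T)+2e^{-c\sqrt D}$.

As in the Chernoff bound of Panconesi and Srinivasan [14], expand $1.5^M=\sum_J2^{-|J|}\mathbf 1_{A_J}$. We obtain

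$$\mathbb E_\mu[\mathbf 1_T\,1.5^M]\le1.24^j\mu(T)+2\cdot1.5^je^{-c\sqrt D}.$$

Since $1.24/1.5^{0.6}<e^{-1/40}$, Markov's inequality gives

$$\mathrm{ones}(T)\le\delta|T|+4\cdot3^je^{-c\sqrt D}|\mathbf C_0|\le\delta|T|+\exp(-k^{1/(3j)})\,|\mathbf C_0| \tag{6}$$

for large $k$. As $j=O(\ln(W/\varepsilon))$, taking $W=1$ yields a matrix of the first kind.

For the second kind, note that $(W+1)\delta\le1$. By (6), every tile satisfies

$$\mathrm{ones}(T)-\frac{\mathrm{zeros}(T)}{W}=\frac{(W+1)\,\mathrm{ones}(T)-|T|}{W}\le2\exp(-k^{1/(3j)})\,|\mathbf C_0| .$$

Apply Lemma 5 with $\theta=\varepsilon/2$. The resulting matrix has

$$\frac{g_k(\mathbf C)}{|\mathbf C|}\ge\frac{1-\varepsilon/2}{1+\varepsilon/2}\ge1-\varepsilon .$$

For large $k$, the bound in property 3 of the lemma is at most $K\exp(-k^{1/(4j)})|\mathbf C|$. □

## 7 Discussion and Conclusions

We have determined, up to the constant in the exponent, the best guarantee on the gain that ASSO with equal weights can obtain from additional candidates. If $k$ basis vectors remove at least a $\gamma$ fraction of the error, with $\gamma\le1/2$, the guarantee is

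$$\exp\Big(-\Theta\big(\min\{k,\sqrt{k\ln(2/\gamma)}\}\big)\Big).$$

Miettinen et al. [1] identified overlap between basis vectors as a source of difficulty. Our results show that the difficulty remains when candidate generation and basis usage are both solved perfectly. Tiles that share their errors can be useful together although no large tile is useful alone.

The hard matrices are very large and their noise is adversarial, so the results do not predict performance on typical data. The statements about many greedy steps assume equal weights (Theorem 2) or a weight ratio bounded in advance (Theorem 3). They do not cover the cluster-based selection rule of ASSO+clust.

The main open question concerns small noise. For a small fixed relative error $\varepsilon$, Corollary 1 and Theorem 3 place the worst-case number of steps that the ideal greedy algorithm with $w=\sqrt\varepsilon$ needs to reach error $4\sqrt\varepsilon\,|\mathbf C|$ between $\exp(k^{\Omega(1/\log(1/\varepsilon))})$ and $\exp(O_\varepsilon(\sqrt k))$. We do not know whether the exponent of $k$ tends to zero with $\varepsilon$.
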